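# OPTIMALITY CONDITIONS FOR CONVEX CONTROL PROBLEMS WITH MEASURABLE DATA AND JUMPS IN TWO STAGES

Claude

*Autonomous unpublished manuscript*

Convex problems of Bolza are treated in which the Lagrangian is only measurable in time and the state constraints are convex sets varying with time in any manner. We assume a lower bound on the Lagrangian, an arc interior to the effective state constraint, and a relative interior condition on the endpoints. The closure of the problem over functions of bounded variation is computed, and its solutions are characterized by a dual arc which may also jump. In general a jump in the state must be divided into two stages.

## INTRODUCTION

Technologies, prices and capacities in an economic model can change abruptly, and such a change is a natural occasion for the optimal state to jump. Rockafellar [1] gave a theory of convex control problems in which both primal and dual states may jump. He extended the problem to arcs of bounded variation, showed that the infimum is unchanged, and obtained necessary and sufficient conditions for optimality. His data are independent of time, and his primal and dual constraint sets are cones with nonempty interior.

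In this paper both theorems of [1] are proved for measurable time dependence and arbitrary convex constraint sets. Neither set need have any continuity in time, and the dual set need not have an interior. The two constraint qualifications of [1] are retained. We also prove that the extended functional is exactly the lower limit of the original one, at every function of bounded variation.

Time-dependent data were allowed in [2], but with fixed endpoints and with constraint sets that have interior points and vary continuously. Pennanen and Perkkiö [4] weakened the continuity to certain semicontinuity and regularity conditions, in a duality theory whose dual arcs are continuous. Hermosilla and Wolenski [5] studied value functions over arcs of bounded variation. In these works a jump is charged according to its total displacement. The example below shows that, for discontinuous data, this rule need not describe the limits of ordinary arcs.

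Several ingredients are borrowed. The perturbation that produces a dual arc goes back to [2], [3]; see also [4, Theorem 3.1]. Effective constraint sets and the use of partitions of unity come from Bouchitté and Valadier [6], and one-sided versions appear in [7], [8]. Separate left and right jumps are used for markets with transaction costs in [9]. Intermediate values at a jump occur in scalar problems with thin obstacles [10] or discontinuous coefficients [11]. The contribution here is the closure formula and the optimality conditions for the general convex problem.

Let $T=[t_0,t_1]$. Let $l$ and $L(t,\cdot,\cdot)$ be proper, lower semicontinuous, convex functions on $R^n\times R^n$, with $L$ Lebesgue–Borel measurable on $T\times R^{2n}$. For each $t$ let $X(t)\subset R^n$ be convex. The problem is to minimize

$$(1.1)\qquad I(q)=l(q(t_0),q(t_1))+\int_T L(t,q(t),\dot q(t))\,dt$$

over the space $A$ of absolutely continuous functions $q:T\to R^n$, subject to

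$$(1.2)\qquad q(t)\in X(t)\quad\text{for all }t\in T.$$

We put $I(q)=+\infty$ when (1.2) fails. The dual Lagrangian is

$$(1.3)\qquad M(t,z,w)=\sup_{x,y}\{w\cdot x+z\cdot y-L(t,x,y)\}.$$

In [1] one has $X(t)=R^n$. The constraint sets $Q$ and $P$ there are the closures of the projections of $\operatorname{dom}L$ and $\operatorname{dom}M$ on the first argument, and a jump is allowed if it belongs to the polar cone $P^\circ$.

A single change of technology is enough to defeat such a rule. Take $n=2$, $T=[0,2]$ and $X(t)=R^2$. Let $L(t,x,y)=-x_1$ if $x\in R^2_+$ and

$$(1.4)\qquad y\in R_+(-1,1)\ \text{ for }t<1,\qquad y\in R_+(1,0)\ \text{ for }t\ge1,$$

and let $L=+\infty$ otherwise. Thus the first good can be converted into the second before time 1, and can be replenished afterwards. Let $l$ be $-q_2(2)$ when $q(0)=(1,1)$, $q_1(2)=1$ and $q_2(2)\ge 0$, and $+\infty$ otherwise.

Feasible arcs have $q_1(t)\le1$ and $q_2(2)=2-q_1(1)\le2$. The infimum is $-4$, and every minimizing sequence converges pointwise to

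$$(1.5)\qquad q(t)=(1,1)\ \ (t<1),\qquad q(1)=(0,2),\qquad q(t)=(1,2)\ \ (t>1).$$

The total jump is $(0,1)$. If the cone of jumps allowed at $t=1$ omits this vector, the limit is excluded. If the cone contains it, one may jump from $(1,1)$ to $(1,1+s)$ at cost $-3-s$, and the infimum becomes $-\infty$. No choice of cone is correct. What limits the jump is the requirement that the intermediate state $q(1)$ be nonnegative.

## STATEMENT OF THE MAIN RESULTS

Let $\mathcal B$ be the space of functions $q:T\to R^n$ of bounded variation. In contrast to [1], functions that differ at even one point are *not* identified. We set $q(t_0-)=q(t_0)$, $q(t_1+)=q(t_1)$ and

$$(2.1)\qquad \Delta^-q(t)=q(t)-q(t-),\qquad \Delta^+q(t)=q(t+)-q(t).$$

The measure $dq$ has the atom $\Delta q(t)=q(t+)-q(t-)$ at $t$. Its singular part is $d^sq=dq-\dot q\,dt$, and the nonatomic part of $d^sq$ is $d^cq$. A sequence *converges boundedly* if it is uniformly bounded and converges at every point of $T$.

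Let $\mathcal X$ consist of the continuous functions $x$ satisfying (1.2) such that $L(t,x(t),y(t))$ has a summable majorant for some $y\in L^1$. Let $\mathcal Z$ consist of the $z\in\mathcal B$ such that $M(t,z(t),w(t))$ has a summable majorant for some $w\in L^1$. The *effective constraint sets* are the closed convex sets

$$(2.2)\qquad Q(t)=\operatorname{cl}\{x(t)\mid x\in\mathcal X\},\qquad P^\pm(t)=\operatorname{cl}\{z(t\pm)\mid z\in\mathcal Z\}.$$

Our conventions make $P^-(t_0)=P^+(t_1)=R^n$ whenever $\mathcal Z\ne\emptyset$. By Lemma 1 below, $P^-(t)=P^+(t)$ outside a countable set. We write $P(t)$ for the common value, and use it only where countable sets are negligible.

ASSUMPTION 1. *The set $\mathcal Z$ is nonempty.*

ASSUMPTION 2. *There is an arc $q^0\in A$ with $q^0(t)\in\operatorname{int}Q(t)$ for all $t\in T$ and $\int_T L(t,q^0,\dot q^0)\,dt<\infty$.*

ASSUMPTION 3. *The sets $D=\operatorname{dom}l$ and*

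$$(2.3)\qquad C=\Big\{(q(t_0),q(t_1))\ \Big|\ q\in A\text{ satisfies (1.2)},\ \int_TL(t,q,\dot q)\,dt<\infty\Big\}$$

*have a common relative interior point.*

Assumption 1 says that

$$(2.4)\qquad L(t,x,y)\ge w^0(t)\cdot x+z^0(t)\cdot y-\gamma(t)$$

for some $z^0\in\mathcal B$ and summable $w^0,\gamma$. It makes the integral in (1.1) well defined, and it is automatic for autonomous data.

Write $\sigma_S$ for the support function of $S$. For a vector measure $\mu$ with $\xi=d\mu/d|\mu|$, the symbol $\int\sigma_{S(t)}(\mu)$ means $\int\sigma_{S(t)}(\xi(t))\,d|\mu|$. We call $\mu$ *normal to $S(t)$ at $s(t)$* if $\xi(t)$ is normal to $S(t)$ at $s(t)$ for $|\mu|$-almost every $t$. Put

$$(2.5)\qquad M_Q(t,z,w)=\sup_{x\in Q(t),\,y}\{w\cdot x+z\cdot y-L(t,x,y)\},$$

$$(2.6)\qquad \bar L(t,x,y)=\sup_{z\in P(t),\,w}\{w\cdot x+z\cdot y-M_Q(t,z,w)\}.$$

Then $\bar L(t,x,y)\le L(t,x,y)$ for $x\in Q(t)$. The two Lagrangians coincide when $Q(t)$ and $P(t)$ are the closed projections of the domains of $L(t,\cdot,\cdot)$ and $M(t,\cdot,\cdot)$.

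DEFINITION. *For $q\in\mathcal B$ with $q(t)\in Q(t)$ for all $t\in T$, let*

$$(2.7)\qquad \begin{aligned}\bar I(q)={}&l(q(t_0),q(t_1))+\int_T\bar L(t,q,\dot q)\,dt+\int_T\sigma_{P(t)}(d^cq)\\&+\sum_{t\in T}\big[\sigma_{P^-(t)}(\Delta^-q(t))+\sigma_{P^+(t)}(\Delta^+q(t))\big].\end{aligned}$$

*For every other $q\in\mathcal B$, let $\bar I(q)=+\infty$.*

Since $\bar L$ also satisfies (2.4) almost everywhere and $z^0(t\pm)\in P^\pm(t)$, each term in (2.7) is well defined in $R\cup\{+\infty\}$.

THEOREM 1. *Under Assumptions 1, 2 and 3,*

$$(2.8)\qquad \inf_{q\in\mathcal B}\bar I(q)=\inf_{q\in A}I(q),$$

*and for every $q\in\mathcal B$,*

$$(2.9)\qquad \bar I(q)=\min\Big\{\liminf_{j\to\infty}I(q^j)\ \Big|\ q^j\in A,\ q^j\to q\text{ boundedly}\Big\}.$$

*Hence the minimizers of $\bar I$ are exactly the elements of $\mathcal B$ that are bounded limits of minimizing sequences for $I$. A minimizer exists if, in addition, all the sets $P^\pm(t)$ have nonempty interior and $I$ has a uniformly bounded minimizing sequence.*

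THEOREM 2. *Under Assumptions 1, 2 and 3, a function $q\in\mathcal B$ minimizes $\bar I$ if and only if there is a $p\in\mathcal B$ such that*

(a) $(p(t_0),-p(t_1))\in\partial l(q(t_0),q(t_1))$;

(b) $(\dot p(t),p(t))\in\partial\bar L(t,q(t),\dot q(t))$ *for almost every $t$;*

(c) $q(t)\in Q(t)$ *and* $p(t\pm)\in P^\pm(t)$ *for all $t$;*

(d) $d^cq$ *is normal to $P(t)$ at $p(t)$, and for all $t$ and both signs, $\Delta^\pm q(t)$ is normal to $P^\pm(t)$ at $p(t\pm)$;*

(e) $d^sp$ *is normal to $Q(t)$ at $q(t)$.*

A jump therefore takes place in a definite order. The state moves from $q(t-)$ to $q(t)$ at the old prices. The prices then change along a normal to the constraint at $q(t)$. Finally the state moves to $q(t+)$ at the new prices.

Where $P(t)$ has nonempty interior, (b) can be expressed through the original Lagrangian. Two applications of the sum rule [12, Theorem 23.8], to $M_Q$ with the constraint $P(t)$ and to $L$ with the constraint $Q(t)$, turn it into

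$$(2.10)\qquad (\dot p(t)-u,\,p(t))\in\partial L(t,q(t),\dot q(t)-v)$$

for some $u$ normal to $Q(t)$ at $q(t)$ and some $v$ normal to $P(t)$ at $p(t)$.

To recover the theorems of [1], let $L$ be autonomous and $X(t)=R^n$. Testing (2.2) with constant functions gives $Q(t)=Q$ and $P^\pm(t)=P$, apart from the two endpoint conventions. Hence $\bar L=L$, and Assumptions 2 and 3 become those of [1]. Suppose also, as there, that $Q$ and $P$ are cones and $D\subset Q\times Q$.

Minimizing (2.7) over the values at interior jump times then gives the extended functional of [1]; one may take $q(t)=q(t+)$. By Helly's theorem, a weak\* convergent sequence has a subsequence converging boundedly to a representative of its limit. Thus Theorem 1 contains [1, Theorem 1].

By the product rule (3.2) below, (d) and (e) now say that $d^cq$ and $\Delta^\pm q$ are $P^\circ$-valued, $d^sp$ is $Q^\circ$-valued, and $d(q\cdot p)$ has no singular part. Because $D\subset Q\times Q$, replacing $p(t_0),p(t_1)$ by $p(t_0+),p(t_1-)$ preserves (a) and puts these values in $P$. This yields [1, Theorem 2].

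In example (1.4) one has $Q(t)=R^2_+$, $\bar L=L$, $P^-(1)=\{z_2\le z_1\}$ and $P^+(1)=\{z_1\le0\}$. Assumption 2 holds with $q^0=(1,1)$, and Assumption 3 holds at the endpoint pair $((1,1),(1,3/2))$. The function (1.5) satisfies (a)–(e) with

$$p(t)=(2-t,1)\ \ (t<1),\qquad p(t)=(1-t,1)\ \ (t\ge1).$$

The price jump $(-1,0)$ is normal to the orthant at $q(1)$, but at neither $q(1-)$ nor $q(1+)$.

The intermediate value can matter even when the total jump is zero. On $[0,2]$ take $X(t)=[0,1]$, $l(a,b)=a-2b$ and $L=x+c(t)y$, with $c=1$ before time 1 and $c=2$ afterwards. Here $P^-(1)=\{1\}$ and $P^+(1)=\{2\}$, and $I(q)=\int q\,dt-q(1)$ on feasible arcs. The function equal to 1 at $t=1$ and to 0 elsewhere is optimal, with $p=c$. It buys just before the price rises and sells just after.

The next result tells exactly when two stages can be replaced by one, regardless of the state constraint.

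PROPOSITION. *Let $P^-$ and $P^+$ be closed convex sets with nonempty intersection $P$. The identity*

$$(2.11)\qquad \inf_{m\in Q}\{\sigma_{P^-}(m-a)+\sigma_{P^+}(b-m)\}=\sigma_P(b-a)$$

*holds for all closed convex $Q$ with nonempty interior and all $a,b\in Q$ if and only if $P^-\cup P^+$ is convex.*

## PROOFS

Assumptions 1, 2 and 3 are in force. We use the standard measurability properties of normal integrands [13, Chapter 14] and the following interchange rule [13, Theorem 14.60]. If $g$ is a normal integrand and $g(t,y(t))$ has a summable majorant for some $y\in L^1$, then

$$\inf_{y\in L^1}\int_T g(t,y(t))\,dt=\int_T\inf_yg(t,y)\,dt.$$

For $p,q\in\mathcal B$ put

$$(3.1)\qquad \langle p,dq\rangle=\int_Tp\cdot\dot q\,dt+\int_Tp\cdot d^cq+\sum_t\big[p(t-)\cdot\Delta^-q(t)+p(t+)\cdot\Delta^+q(t)\big].$$

The nonatomic part of $d(q\cdot p)$ obeys the ordinary product rule, and its atom at $t$ is $p(t-)\cdot\Delta^-q(t)+q(t)\cdot\Delta p(t)+p(t+)\cdot\Delta^+q(t)$. Therefore

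$$(3.2)\qquad \langle p,dq\rangle+\int_Tq\cdot dp=p(t_1)\cdot q(t_1)-p(t_0)\cdot q(t_0).$$

By dominated convergence, $\langle p,dq\rangle$ is continuous in $q$ under bounded convergence.

By *weights* we mean nonnegative functions $\theta_1,\dots,\theta_m$ on $T$ with sum 1. Convexity shows that $\mathcal X$ is stable under combinations with continuous weights, and $\mathcal Z$ under combinations with weights of bounded variation.

LEMMA 1. (i) *There are sequences $x_k\in\mathcal X$ and $z_k\in\mathcal Z$ such that, for every $t$,*

$$Q(t)=\operatorname{cl}\{x_k(t)\mid k\ge1\},\qquad P^\pm(t)=\operatorname{cl}\{z_k(t\pm)\mid k\ge1\}.$$

(ii) *There is $\delta>0$ such that $q^0+u\in\mathcal X$ for every constant $u$ with $|u|\le\delta$.*

*Proof.* For $x_k$ take a sequence uniformly dense in $\mathcal X$.

Next fix an open ball $U$ with rational center and radius. Let $S$ be the set of $t<t_1$ such that $z(t+)\in U$ for some $z\in\mathcal Z$. For each $t\in S$, one such $z$ serves on an interval $[t,t+\varepsilon_t)$. Countably many of the intervals $(t,t+\varepsilon_t)$ cover their union. The points of $S$ outside this union have mutually disjoint intervals, so they are countable in number. Hence countably many functions $z$ serve for all of $S$. Treat left limits in the same way, include the two endpoint conventions, and let $U$ vary. This proves (i).

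For (ii), fix $\tau\in T$. The convex set $\{x(\tau)\mid x\in\mathcal X\}$ contains $\operatorname{int}Q(\tau)$. Thus there are $n+1$ elements of $\mathcal X$ whose values at $\tau$ span a simplex with $q^0(\tau)$ in its interior. For $t$ near $\tau$ and $u$ small, the barycentric coordinates of $q^0(t)+u$ with respect to their values at $t$ are positive and continuous. A finite cover of $T$ and a partition of unity now express $q^0+u$ as a combination of elements of $\mathcal X$ with continuous weights. ∎

Part (i) shows that $P^-(t)=P^+(t)$ wherever all the $z_k$ are continuous. It also shows that $Q$ and $P^\pm$ are measurable, so that $M_Q$ and $\bar L$ are normal integrands and the support functions in (2.7) are Borel.

LEMMA 2. (i) *If $\lambda$ is a finite Borel measure on $T$ and $g_1,\dots,g_m$ are $\lambda$-summable, then $\int\max_kg_k\,d\lambda$ is the supremum of $\sum_k\int\theta_kg_k\,d\lambda$ over Lipschitz weights.*

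(ii) *Let $S\subset R^n$ be nonempty with convex closure. If $g:R^n\to[-\infty,\infty]$ is concave and is finite on $S$, then $\sup_Sg=\sup_{\operatorname{cl}S}g$.*

*Proof.* For (i), partition $T$ into measurable sets $E_k$ on which $g_k$ is largest. Choose compact $F_k\subset E_k$ whose union has a complement of small measure for $\sum_k|g_k|\,d\lambda$. Then take Lipschitz weights with $\theta_k=1$ on $F_k$.

For (ii), let $V$ be the relative interior of $\operatorname{cl}S$. Since $V\subset\operatorname{conv}S$, we have $g>-\infty$ on $V$. The set $S\cap V$ is dense in $V$, and $g$ is finite there, so concavity excludes the value $+\infty$ on $\operatorname{cl}S$. Thus $g$ is finite and continuous on $V$, and $\sup_{S\cap V}g=\sup_Vg$. Concavity along segments gives $\sup_Vg=\sup_{\operatorname{cl}S}g$. ∎

The dual functional is

$$(3.3)\qquad J(p)=l^*(p(t_0),-p(t_1))+\int_TM_Q(t,p,\dot p)\,dt+\int_T\sigma_{Q(t)}(d^sp).$$

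Testing the suprema with $q^0$ and $\dot q^0$ shows that each term is well defined in $R\cup\{+\infty\}$.

LEMMA 3. *If $q,p\in\mathcal B$ satisfy* (c), *then $\bar I(q)+J(p)\ge0$. Equality holds if and only if* (a), (b), (d) *and* (e) *hold.*

*Proof.* For almost every $t$, the function $M_Q(t,z,w)$ restricted to $z\in P(t)$ is proper, convex and lower semicontinuous. It is therefore the conjugate of $\bar L(t,\cdot,\cdot)$. We have the inequalities

$$\begin{aligned}
l(q(t_0),q(t_1))+l^*(p(t_0),-p(t_1))&\ge p(t_0)\cdot q(t_0)-p(t_1)\cdot q(t_1),\\
\bar L(t,q,\dot q)+M_Q(t,p,\dot p)&\ge\dot p\cdot q+p\cdot\dot q\quad\text{a.e.},\\
\textstyle\int\sigma_{P(t)}(d^cq)&\ge\textstyle\int p\cdot d^cq,\\
\sigma_{P^\pm(t)}(\Delta^\pm q(t))&\ge p(t\pm)\cdot\Delta^\pm q(t),\\
\textstyle\int\sigma_{Q(t)}(d^sp)&\ge\textstyle\int q\cdot d^sp.
\end{aligned}$$

Integrate the second, sum the fourth over $t$ and both signs, and add. The right sides converge absolutely and total zero by (3.2). The cases of equality are precisely (a), (b), (d) and (e). ∎

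THEOREM 3. *If $\alpha=\inf_AI$ is finite, there is a $p\in\mathcal Z$ with $J(p)\le-\alpha$.*

*Proof.* Let $\mathcal C$ be the Banach space of continuous functions $T\to R^n$. For $x\in\mathcal C$ and $y\in L^1$, let $G(x,y)=\int L(t,x,y)\,dt$ if $x$ satisfies (1.2), and let $G(x,y)=+\infty$ otherwise. The convex function

$$f(a,b)=\inf\{G(q,\dot q)\mid q\in A,\ q(t_0)=a,\ q(t_1)=b\}$$

has domain $C$, and $\alpha=\inf(l+f)$. It is finite on $\operatorname{ri}C\cap\operatorname{ri}D$, hence proper. Fenchel's duality theorem [12, Theorem 31.1] gives $c_0,c_1\in R^n$ such that

$$(3.4)\qquad l^*(c_0,-c_1)+\beta=-\alpha,\qquad\text{where }\beta=f^*(-c_0,c_1).$$

Consider the convex function on $\mathcal C$ given by

$$\varphi(u)=\inf_{q\in A}\{G(q+u,\dot q)+c_0\cdot q(t_0)-c_1\cdot q(t_1)\}.$$

Its value at 0 is the finite number $-\beta$. We show that it is bounded above near 0.

By Lemma 1, the functions $q^0\pm\delta e_i$ belong to $\mathcal X$, where $e_1,\dots,e_n$ is the standard basis. Let $y_i^\pm$ be corresponding velocities, and put

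$$F(t,v)=\sum_{i,\pm}\frac{\max(\pm v_i,0)}{\delta}\,\big(y_i^\pm(t)-\dot q^0(t)\big).$$

This vanishes at $v=0$ and is Lipschitz in $v$ with a summable constant. If $\sum_i|v_i|\le\delta$, then $(q^0+v,\dot q^0+F(t,v))$ is a convex combination of $(q^0,\dot q^0)$ and the pairs $(q^0\pm\delta e_i,y_i^\pm)$. Consequently $q^0(t)+v\in X(t)$, and $L(t,q^0+v,\dot q^0+F(t,v))$ has a summable majorant independent of $v$.

For $u\in\mathcal C$, solve $\dot h=F(t,h+u)$ with $h(t_0)=0$. Gronwall's inequality bounds $\|h+u\|$ by a constant times $\|u\|$. For small $u$, the choice $q=q^0+h$ therefore gives a uniform upper bound for $\varphi(u)$.

It follows that $\varphi$ is continuous at 0 and has a subgradient there [14, Chapter I, §§2 and 5]. This subgradient is a vector measure $\nu$. Choose $p\in\mathcal B$ with $p(t_0)=c_0$ and $dp=\nu$. Put $u=x-q$ in the subgradient inequality and apply (3.2). For all $x\in\mathcal C$ and $q\in A$ we obtain

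$$G(x,\dot q)+\beta\ge\int_Tx\cdot dp+\int_Tp\cdot\dot q\,dt+(c_1-p(t_1))\cdot q(t_1).$$

Since $\dot q$ and $q(t_1)$ can be chosen independently, $p(t_1)=c_1$. Let

$$H(t,x,z)=\sup_y\{z\cdot y-L(t,x,y)\},$$

which is concave in $x$. Maximizing over $\dot q$ by the interchange rule gives

$$(3.5)\qquad \int_Tx\cdot dp+\int_TH(t,x(t),p(t))\,dt\le\beta\qquad\text{for all }x\in\mathcal X.$$

The second integrand has a summable minorant, so it is summable.

Insert $x=\sum_{k\le m}\theta_kx_k$ in (3.5), with Lipschitz weights, and use the concavity of $H$. Apply Lemma 2(i) with $\lambda=dt+|d^sp|$, and let $m\to\infty$. Monotone convergence yields

$$\int_T\sup_k\{\dot p\cdot x_k+H(t,x_k,p)\}\,dt+\int_T\sigma_{Q(t)}(d^sp)\le\beta.$$

By Lemma 2(ii), the first integrand equals $M_Q(t,p,\dot p)$ almost everywhere. With (3.4), this proves $J(p)\le-\alpha$.

It remains to check that $p\in\mathcal Z$. For almost every $t$, the concave function $H(t,\cdot,p(t))$ is finite at $q^0(t)$ and $q^0(t)\pm\delta e_i$. It therefore has a supergradient $-w$ at $q^0(t)$. The possible vectors $w$ are those for which

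$$(3.6)\qquad M(t,p(t),w)-w\cdot q^0(t)\le H(t,q^0(t),p(t)).$$

They form a level set of a normal integrand, so $w(t)$ can be chosen measurably [13, 14.33 and 14.6]. The supergradient inequality gives

$$\pm\delta w_i(t)\le H(t,q^0(t),p(t))-H(t,q^0(t)\pm\delta e_i,p(t)).$$

Thus $w$ is summable, and (3.6) shows that $p\in\mathcal Z$. ∎

*Proof of (2.8) and of Theorem 2.* If $q\in A$ and $I(q)<\infty$, then $q\in\mathcal X$. Hence $q(t)\in Q(t)$ for all $t$, and $\bar I(q)\le I(q)$. This gives $\inf\bar I\le\alpha$, where $\alpha<\infty$ by Assumption 3.

If $\alpha=-\infty$, then (2.8) follows. Otherwise take $p$ from Theorem 3. It satisfies its part of (c), because $p\in\mathcal Z$. Lemma 3 gives

$$(3.7)\qquad \bar I(q)\ge-J(p)\ge\alpha\qquad\text{for all }q\in\mathcal B,$$

and (2.8) follows again.

If $q$ minimizes $\bar I$, then $\alpha=\bar I(q)$ is finite and equality holds in (3.7). Lemma 3 gives (a)–(e). Conversely, suppose $q$ and $p$ satisfy (a)–(e). Lemma 3 gives $\bar I(q)=-J(p)$, and also $\bar I(q')\ge-J(p)$ for every $q'\in\mathcal B$. Thus $q$ is a minimizer. ∎

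*Proof of the lower bound in (2.9).* Let $q^j\to q$ boundedly. We may suppose that the values $I(q^j)$ are finite and tend to their lower limit. Then $q(t)\in Q(t)$ for all $t$. Put

$$\kappa=\liminf_j\int_TL(t,q^j,\dot q^j)\,dt.$$

Since $l$ is lower semicontinuous, it suffices to show that $\kappa$ majorizes the sum of the terms of (2.7) other than $l$. We may assume $\kappa<\infty$.

For $z\in\mathcal Z$ and $w\in L^1$ we have

$$L(t,q^j,\dot q^j)\ge w\cdot q^j+z\cdot\dot q^j-M_Q(t,z,w).$$

Integrate, pass to the limit using (3.2), and maximize over $w$ by the interchange rule. The result is

$$(3.8)\qquad \kappa\ge\langle z,dq\rangle+\int_TK(t,z(t))\,dt,\qquad K(t,z)=\sup_w\{w\cdot q(t)-M_Q(t,z,w)\}.$$

The function $K$ is concave in $z$. For $z\in\mathcal Z$, the integrand in (3.8) has a summable minorant and is therefore summable.

Let $\lambda=dt+|d^cq|$, and let $g_k$ be the density with respect to $\lambda$ of

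$$z_k\cdot(\dot q\,dt+d^cq)+K(t,z_k)\,dt.$$

List the nonzero vectors $\Delta^\pm q(t)$ as $v_1,v_2,\dots$, so that $\sum_i|v_i|<\infty$. If $v_i=\Delta^\pm q(t)$, write $z[i]=z(t\pm)$, with the same sign.

Fix Lipschitz weights $\theta_1,\dots,\theta_m$ and an integer $r$. For each $i\le r$, choose $k(i)\le m$ maximizing $z_k[i]\cdot v_i$. On the open interval of length $\eta$ adjoining the time of $v_i$, on the side given by its sign, reset the weights so that $\theta_{k(i)}=1$. For small $\eta$ these intervals are disjoint.

The new weights $\theta_k^\eta$ have bounded variation, so $z=\sum_k\theta_k^\eta z_k\in\mathcal Z$. If $R_m$ bounds $|z_1|,\dots,|z_m|$, then (3.8) gives

$$\kappa\ge\sum_{k\le m}\int\theta_k^\eta g_k\,d\lambda+\sum_{i\le r}\max_{k\le m}z_k[i]\cdot v_i-R_m\sum_{i>r}|v_i|.$$

Let $\eta\to0$, and then $r\to\infty$. Take the supremum over the weights by Lemma 2(i), and let $m\to\infty$ by monotone convergence. We find

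$$\kappa\ge\int\sup_kg_k\,d\lambda+\sum_i\sup_kz_k[i]\cdot v_i.$$

By Lemma 1, the last sum is the jump term of (2.7), and the singular part of the integral is $\int\sigma_{P(t)}(d^cq)$. The remaining integrand is $\sup_k\{z_k\cdot\dot q+K(t,z_k)\}$. By Lemma 2(ii), it equals $\bar L(t,q,\dot q)$ almost everywhere. ∎

*Proof that the bound in (2.9) is attained.* We first observe that, for every vector measure $\nu$ on $T$,

$$(3.9)\qquad \inf_{x\in A}\Big\{I(x)+\int x\cdot d\nu\Big\}=\inf_{x\in\mathcal B}\Big\{\bar I(x)+\int x\cdot d\nu\Big\}.$$

Indeed, choose $z\in\mathcal B$ with $z(t_0)=0$ and $dz=\nu$. Replace $L$ by $L-z(t)\cdot y$, and $l(a,b)$ by $l(a,b)+z(t_1)\cdot b$. The sets $\mathcal X$, $C$ and $D$ are unchanged, and $\mathcal Z$ becomes $\mathcal Z-z$, so the assumptions persist. The sets $P^\pm(t)$ become $P^\pm(t)-z(t\pm)$, and $\bar L$ becomes $\bar L-z\cdot y$. By (3.2), both $I$ and $\bar I$ acquire the term $\int x\cdot d\nu$. Thus (3.9) is (2.8) for the new data.

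Now fix $q\in\mathcal B$. Take a dense sequence in $T$ that begins with $t_0,t_1$ and contains all discontinuities of $q$. The piecewise linear interpolants $\xi_m$ of $q$ at its first $m$ points converge boundedly to $q$. If $\bar I(q)=\infty$, they attain (2.9) by the lower bound.

Suppose $\bar I(q)<\infty$, and put $Y_j=\operatorname{conv}\{\xi_m\mid m\ge j\}\subset\mathcal C$. It is enough to find $q^j\in A$ with

$$(3.10)\qquad \operatorname{dist}(q^j,Y_j)<1/j,\qquad I(q^j)<\bar I(q)+1/j,$$

because any such sequence converges boundedly to $q$.

If no such $q^j$ exists, the epigraph of $I$ is disjoint from the open convex set

$$\{(x,s)\in\mathcal C\times R\mid\operatorname{dist}(x,Y_j)<1/j,\ s<\bar I(q)+1/j\}.$$

Separate the two sets, and note that $\sup_{x\in Y_j}\int x\cdot d\nu\ge\int q\cdot d\nu$ for every $\nu$. We obtain $(\nu,\rho)\ne0$, with $\rho\ge0$, such that

$$(3.11)\qquad \rho I(x)+\int x\cdot d\nu\ge\rho\bar I(q)+\int q\cdot d\nu+\varepsilon\qquad\text{for }x\in\operatorname{dom}I,$$

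where $\varepsilon=(\|\nu\|+\rho)/j>0$.

By (2.4), (3.2) and an affine minorant of $l$, there are $\nu_0$ and $c$ with $I(x)+\int x\cdot d\nu_0\ge c$ on $A$. Add $s>0$ times (3.11) to this inequality, and divide by $1+s\rho$. By (3.9), the resulting inequality remains true with $x$ and $I(x)$ replaced by $q$ and $\bar I(q)$. After cancellation it reads

$$\bar I(q)+\int q\cdot d\nu_0\ge c+s\varepsilon.$$

This is impossible for large $s$. Hence (3.10) can be satisfied, and (2.9) is proved. ∎

The description of the minimizers in Theorem 1 follows from (2.8) and (2.9).

For existence, suppose all the sets $P^\pm(t)$ have interior points. Apply the simplex argument of Lemma 1(ii) to $\mathcal Z$, on each side of each point of $T$. The barycentric coordinates now have bounded variation. A finite cover gives a step function $z$ and a number $\delta'>0$ with $z\pm\delta'e_i\in\mathcal Z$ for all $i$. Hence, for some summable $\gamma'$,

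$$L(t,x,y)\ge z(t)\cdot y+\delta'\max_i|y_i|-\gamma'(t)(1+|x|).$$

Along a uniformly bounded minimizing sequence, $l$ is bounded below and $\int z\cdot\dot q^j\,dt$ is bounded by (3.2). The total variations are therefore bounded. Helly's theorem supplies a subsequence converging boundedly to an element of $\mathcal B$, which minimizes $\bar I$. This completes the proof of Theorem 1.

*Proof of the Proposition.* The left side of (2.11) is always at least the right side, since $P\subset P^\pm$.

Suppose $P^-\cup P^+$ is convex. Every segment from $z^-\in P^-$ to $z^+\in P^+$ then meets $P$, by connectedness. Hence $\sigma_P=\min(\sigma_{P^-},\sigma_{P^+})$, and either $m=a$ or $m=b$ gives equality in (2.11).

If the union is not convex, some such segment leaves the union and is therefore disjoint from $P$. Strict separation gives a vector $v$ with

$$\sigma_P(v)<\min(z^-\cdot v,\,z^+\cdot v).$$

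Take $a=0$ and $b=v$, and let $Q$ be the closed $\varepsilon$-neighborhood of the segment $[0,v]$. For $m\in Q$,

$$\sigma_{P^-}(m)+\sigma_{P^+}(v-m)\ge z^-\cdot m+z^+\cdot(v-m)\ge\min(z^-\cdot v,\,z^+\cdot v)-\varepsilon|z^--z^+|.$$

For small $\varepsilon$ the last expression exceeds $\sigma_P(v)$, so (2.11) fails. ∎

## REFERENCES

[1] Rockafellar R.T., Optimality conditions for convex control problems with nonnegative states and the possibility of jumps, in: O. Moeschlin and D. Pallaschke (eds.), Game Theory and Mathematical Economics (North-Holland, 1981).

[2] Rockafellar R.T., Dual problems of Lagrange for arcs of bounded variation, in: Calculus of Variations and Control Theory (Academic Press, 1976), 155–192.

[3] Rockafellar R.T., State constraints in convex control problems of Bolza, SIAM J. Control 10 (1972), 691–715.

[4] Pennanen T. and Perkkiö A.-P., Duality in convex problems of Bolza over functions of bounded variation, SIAM J. Control Optim. 52 (2014); arXiv:1309.2121.

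[5] Hermosilla C. and Wolenski P., A characteristic method for fully convex Bolza problems over arcs of bounded variation, SIAM J. Control Optim. 57 (2019), 2873–2901.

[6] Bouchitté G. and Valadier M., Integral representation of convex functionals on a space of measures, J. Funct. Anal. 80 (1988), 398–420.

[7] Perkkiö A.-P., Continuous essential selections and integral functionals, Set-Valued Var. Anal. 22 (2014); arXiv:1308.4787.

[8] Perkkiö A.-P. and Treviño-Aguilar E., Convex integral functionals of càdlàg processes, arXiv:1812.04086.

[9] Campi L. and Schachermayer W., A super-replication theorem in Kabanov's model of transaction costs, Finance Stoch. 10 (2006), 579–596.

[10] Carriero M., Dal Maso G., Leaci A. and Pascali E., Relaxation of the non-parametric Plateau problem with an obstacle, J. Math. Pures Appl. 67 (1988), 359–396.

[11] Crasta G., De Cicco V. and Malusa A., On the divergence of the composition of irregular fields with BV functions, arXiv:2604.14033.

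[12] Rockafellar R.T., Convex Analysis (Princeton University Press, 1970).

[13] Rockafellar R.T. and Wets R.J-B., Variational Analysis (Springer, 1998).

[14] Ekeland I. and Temam R., Convex Analysis and Variational Problems (North-Holland, 1976).
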